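# Pooling an uncertain exit time in mean-variance asset-liability management: optimal strategy and critical pool size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a closed fund of $N$ mean-variance investors whose exit times are exogenous, independent and identically distributed. Returns, liability and cash flow may be correlated within a period and are independent across periods. Surplus is discounted, and positions and payments are unconstrained. We derive the optimal investment and payment rules. For a fixed horizon, we obtain the exact coefficient of $1/N$ in the loss relative to an infinite pool. Two transitions appear over long horizons when the one-period Sharpe ratio is constant. For geometric exit times, the slope of the efficient frontier converges at rate $N^{b-1}$, grows like $\log N$, or grows like $N^{b-1}$, according as an explicit exponent $b$ is below, equal to or above one. For exit times spread smoothly over $T$ periods with an atom at $T$, the fraction of the infinite-pool slope that is attained passes from zero to one at an explicit size $\nu^*T+O(\log T)$.

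## 1 Introduction

Li and Ng [1] solved the multi-period mean-variance problem for a known horizon. An investor who may be forced to leave early faces a different problem, and many versions of it have been solved. Yao et al. [2] included liabilities and cash flows, Zhang and Li [3] serial correlation, and Keykhaei [4] regime switching. Yi et al. [5] and Cui et al. [6] used a mean-field formulation in which risk is the variance conditional on the exit date, averaged over that date. Liu, Sun and Chen [7] extended it to correlated returns, liability and cash flow. Their examples show that exit uncertainty lowers the efficient frontier.

The investor in these papers is alone. An institution with liabilities and cash flows usually has many members, who leave at different times. How much of the loss in [7] can they remove by sharing a fund, and how many members does this take? To our knowledge, this question has not been studied. Liang et al. [8] consider $N$ mean-variance investors with a random horizon, but as players in a game.

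The idea of pooling withdrawal risk is that of Diamond and Dybvig [9], and Green and Lin [10] treated finitely many depositors by backward recursion. The closest quantitative work concerns longevity. Stamos [11] studied optimal investment in pooled annuity funds. Milevsky and Salisbury [12] gave a welfare bound of order $1/N$ for certain tontines invested in a bond. Armstrong, Buescu and Dalby [13,14] solved an Epstein–Zin fund by a recursion over the number of survivors and proved an $O(N^{-1/2})$ error bound at a fixed horizon. Armstrong [15] treats the large-pool limit for more general idiosyncratic risks. These longevity models have different objectives from ours.

We borrow the survivor recursion from that literature, the quadratic embedding from [1], and the variance-optimal density from Schweizer [16]. With these tools we solve the pooled version of [7] in discounted units and find the exact first-order cost of finite size. We then determine what happens over long horizons, where a fixed-horizon error bound gives no information. All four theorems cover both the risk measure of [5–7] and the ordinary variance.

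Section 2 describes the model and Section 3 reformulates it. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Multi-period mean-variance model for a pool

All amounts are discounted by the risk-free asset. In period $t=1,\dots,T$, let $D_t$ be the vector of excess returns, $c_t$ the cash flow per member, and $y_t$ the growth factor of the liability per member, so that $Q_t=y_tQ_{t-1}$. The vectors $(D_t,c_t,y_t)$ are square integrable and independent across periods. They generate the filtration $(\mathcal F_t)$. Assume $\operatorname{Cov}(D_t)\succ0$ and $\mathbb E[D_t]\ne0$, and put
$$Z_t=\mathbb E[D_t']\,\mathbb E^{-1}[D_tD_t']\,\mathbb E[D_t]\in(0,1),\qquad q_t=1-Z_t,\qquad \Pi_t=q_1\cdots q_t,$$
$$z_t=\big(1-D_t'\,\mathbb E^{-1}[D_tD_t']\,\mathbb E[D_t]\big)/q_t,\qquad \xi_t=z_1\cdots z_t .$$
Then
$$\mathbb E[z_t]=1,\qquad \mathbb E[z_tD_t]=0,\qquad \mathbb E[z_t^2]=1/q_t,\qquad \mathbb E[\xi_t^2]=1/\Pi_t. \tag{1}$$

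The exit times $\kappa_1,\dots,\kappa_N\in\{1,\dots,T\}$ are i.i.d. and independent of the market, with $p_t=\Pr\{\kappa_i=t\}>0$. Write $F_t=p_1+\dots+p_t$ and $h_t=p_t/(1-F_{t-1})$. After date $t$ there remain $K_t=\#\{i:\kappa_i>t\}$ members, and $J_t=K_{t-1}-K_t$ have just left. The fund observes $\mathcal G_t=\mathcal F_t\vee\sigma(K_0,\dots,K_t)$.

A *scheme* consists of positions $v_t\in L^2(\mathcal G_{t-1})$ and surpluses $x_t\in L^2(\mathcal G_t)$. Each member leaving at $t$ receives $Q_t+x_t$. The wealth of the fund satisfies
$$W_t=W_{t-1}+D_t'v_t+K_{t-1}c_t-J_t(Q_t+x_t),\qquad W_0=Nw_0. \tag{2}$$
There is no outside sponsor, so we impose the *closing condition*: $W_t=0$ and $v_{t+1}=0$ on $\{K_t=0\}$. Payments may have either sign, and members cannot choose when to leave.

Put $\kappa=\kappa_1$ and $X=x_\kappa$. The members are exchangeable, so they agree on the problem
$$m_N=\min\ \{\mathcal V(X)-\lambda\,\mathbb E[X]\},\qquad\lambda\ge0, \tag{3}$$
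where $\mathcal V$ is one of
$$\mathcal V^{c}(X)=\sum_{t=1}^Tp_t\operatorname{Var}(X\mid\kappa=t),\qquad \mathcal V^{o}(X)=\operatorname{Var}(X).$$
For $N=1$ and $\mathcal V=\mathcal V^c$, this is the problem of [7] with gross risk-free return one.

## 3 Quadratic formulation

Both risk measures have the form $\min_{g\in\Gamma}\mathbb E(X-g_\kappa)^2$. Here $\Gamma=\mathbb R^T$ for $\mathcal V^c$, and $\Gamma$ consists of the constant vectors for $\mathcal V^o$. With $\gamma_t=g_t+\lambda/2$, problem (3) becomes
$$\min_{\gamma\in\Gamma}\ \min_{\text{schemes}}\ \big\{\mathbb E(X-\gamma_\kappa)^2-\lambda\,\mathbb E[\gamma_\kappa]+\lambda^2/4\big\}. \tag{4}$$
The inner problem is separable, since exchangeability gives $N\,\mathbb E(X-\gamma_\kappa)^2=\mathbb E\sum_tJ_t(x_t-\gamma_t)^2$.

Let $\mathcal A_N$ be the linear space of surpluses attainable at *zero cost*, that is, when $w_0$, $c_t$ and $Q_t$ all vanish. The attainable set in (3) is $U+\mathcal A_N$, where $U=w_0+\sum_{t\le\kappa}c_t-Q_\kappa$. Define the *slope*
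$$S_N=\sup_{G\in\mathcal A_N}\{2\,\mathbb E[G]-\mathcal V(G)\},$$
written $S_N^c$ or $S_N^o$ when the risk measure matters. It is the least constant with $(\mathbb E G)^2\le S_N\mathcal V(G)$ on $\mathcal A_N$, and so is a maximal squared Sharpe ratio.

In the *infinite pool*, exactly a fraction $h_t$ of the remaining members leaves at $t$. Schemes are adapted to $(\mathcal F_t)$, and the wealth per remaining member satisfies
$$w_{t-1}+D_t'v_t+c_t=h_t(Q_t+x_t)+(1-h_t)w_t. \tag{5}$$
Let $m_\infty$ be the corresponding value of (3). We also need
$$\rho_t=\mathbb E[\Pi_t/\Pi_\kappa\mid\kappa>t],\qquad \mu_t=q_t\rho_{t-1}=h_t+(1-h_t)\rho_t,\qquad S_\infty=\mathbb E[1/\Pi_\kappa]-1,$$
with $\Pi_0=1$ and $\rho_T=1$.

## 4 The optimal strategy and the size of the pool

Let $\pi_t(k,l)=\binom kl(1-h_t)^lh_t^{k-l}$. Given $\gamma$, define the following backward recursions for $k\ge1$, with sums over $0\le l\le k$:
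$$M_t(k,l)=k-l+R_t(l),\qquad \frac1{R_{t-1}(k)}=q_t\sum_l\frac{\pi_t(k,l)}{M_t(k,l)},\qquad \omega_t(k,l)=\frac{q_tR_{t-1}(k)\,\pi_t(k,l)}{M_t(k,l)},$$
$$\bar A_t(k)=\sum_l\omega_t(k,l)\big[(k-l)\gamma_t+A_t(l)\big],\qquad A_{t-1}(k)=\bar A_t(k)-k\,\mathbb E[z_tc_t],$$
$$\bar B_t(k)=\sum_l\omega_t(k,l)\big[k-l+B_t(l)\big],\qquad B_{t-1}(k)=\bar B_t(k)\,\mathbb E[z_ty_t].$$
The boundary conditions are $R_T(k)=k$, $A_T=B_T=0$ and $R_t(0)=A_t(0)=B_t(0)=0$.

**Theorem 1.** *With $k=K_{t-1}\ge1$ and $l=K_t$, consider the scheme*
$$v_t=\mathbb E^{-1}[D_tD_t']\Big\{\big(\bar A_t(k)-W_{t-1}\big)\mathbb E[D_t]+\bar B_t(k)Q_{t-1}\mathbb E[y_tD_t]-k\,\mathbb E[c_tD_t]\Big\},$$
$$x_t=\gamma_t+\frac{W_{t-1}+D_t'v_t+kc_t-(k-l)(\gamma_t+Q_t)-A_t(l)-B_t(l)Q_t}{M_t(k,l)},$$
*and let $X^\gamma$ be its surplus. The convex quadratic function $\mathbb E(X^\gamma-\gamma_\kappa)^2-\lambda\mathbb E[\gamma_\kappa]$ attains its minimum on $\Gamma$, and at any minimizer the scheme solves (3).*

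*If $X^0$ is optimal for $\lambda=0$, the efficient frontier is*
$$\mathcal V(X)=\mathcal V(X^0)+\frac{(\mathbb E X-\mathbb E X^0)^2}{S_N},\qquad \mathbb EX\ge\mathbb EX^0,$$
*and*
$$0<R_0(N)/N-1=S_N^o\le S_N^c\le S_\infty. \tag{6}$$
*The infinite pool also has an optimal scheme, and its slope is $S_\infty$ under both risk measures.*

**Remark 1.** The slope for a known horizon $t$ is $1/\Pi_t-1$ [1]. Under $\mathcal V^c$, an infinite pool therefore gives each member the slope she would have alone if she were told her exit date at time zero.

We next compute the cost of finite size.

**Theorem 2.** *Fix $T$ and all other data except $N$. Let $(v^*,x^*,w^*)$ be optimal for the infinite pool, and put $\Delta_t=Q_t+x_t^*-w_t^*$. Under $\mathcal V^c$,*
$$\lim_{N\to\infty}N(m_N-m_\infty)=\sum_{t=1}^{T-1}\frac{h_t(1-h_t)}{\mu_t}\operatorname{Var}(\Delta_t).$$
*Under $\mathcal V^o$, the same formula holds with $\mathbb E[\Delta_t^2]$ in place of $\operatorname{Var}(\Delta_t)$. In particular,*
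$$N(S_\infty-S_N^c)\to\sum_{t=1}^{T-1}\frac{h_t(1-h_t)(\rho_t-1)^2}{\mu_t}\Big(\frac1{\Pi_t}-1\Big), \tag{7}$$
*and for $S_N^o$ the last factor is $1/\Pi_t$.*

**Remark 2.** The quantity $\Delta_t$ is the payment to a leaver minus the reserve for a stayer, which actuaries call the sum at risk. The formula resembles Hattendorff's variance decomposition [17]. The divisor $\mu_t\ge1$ reflects the fund's ability to absorb a shock through later trading.

The rate $1/N$ fails if the horizon tends to infinity first. Below, $\asymp$ means that the ratio of the two sides lies between positive constants for all large $N$.

**Theorem 3.** *Let $q_t=q$ for all $t$ and $h_t=1-s\in(0,1)$ for $t<T$. Put $b=\log q/\log s$. Let $\hat S_N$ be any limit point of $S_N^o$ or $S_N^c$ as $T\to\infty$. Then, as $N\to\infty$,*
$$\begin{cases}\dfrac{1-q}{q-s}-\hat S_N\asymp N^{b-1}, & b<1,\\[2ex] \hat S_N\sim\dfrac{1-s}{s\log(1/s)}\,\log N, & b=1,\\[2ex] \hat S_N\asymp N^{b-1}, & b>1.\end{cases}$$
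*The constants depend only on $q$ and $s$.*

**Remark 3.** The transition occurs where the exit rate $1-s$ equals $Z_t$. For $b<1$, the number $(1-q)/(q-s)$ is the limit of $S_\infty$. For $1/2<b<1$, convergence to it is slower than $N^{-1/2}$.

Finally, we let the exit distribution stretch with the horizon. As in [7], it keeps an atom at $T$.

**Theorem 4.** *Let $q_t=e^{-\theta}$ for all $t$ and $F_t=\Phi(t/T)$ for $t<T$. Assume that $\Phi$ has a continuous positive derivative on $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)<1$. Put*
$$\nu^*=\max_{0<u\le1}\frac{\theta(1-u)}{\log(1/\Phi(u))},\qquad C_0=\frac4{\log(1/\Phi(1))}.$$
*Let $T\to\infty$ with $N=N(T)$. Under either risk measure:*

1. *If $N\ge\nu^*T+C_0\log T$, then $S_N/S_\infty\to1$.*
2. *If $N\le\nu^*T-C_0\log T$, then $S_N/S_\infty\to0$.*
3. *If $N/T\to\nu\in(0,\nu^*)$, then*
$$\frac1T\log\frac{S_N}{S_\infty}\to-\max_{0<u\le1}\{\theta(1-u)+\nu\log\Phi(u)\}<0.$$

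**Remark 4.** Here $S_\infty$ is of order $e^{\theta T}$, so the number of members needed is only logarithmic in the slope to be attained. The threshold comes from the rare event that everyone has left by date $uT$. That event has probability $\Phi(u)^N$, and it multiplies the mean squared error at closing by $e^{\theta(1-u)T}$.

## 5 Numerical examples

We use the three assets of [7], for which $Z_t=0.2145$. Discounting does not change this number.

**Example 1.** *Five periods.* Take $p=(0.1,0.15,0.2,0.25,0.3)$, as in [7]. The last column below comes from Theorem 2.

| Risk measure | $S_1$ | $S_\infty$ | $\lim N(S_\infty-S_N)$ |
|---|---|---|---|
| $\mathcal V^c$ | 1.354 | 1.443 | 0.10 |
| $\mathcal V^o$ | 1.208 | 1.443 | 0.24 |

**Example 2.** *A constant exit rate.* At an exit rate of $25\%$ we have $b\approx0.84$, and the infinite-pool slope tends to $6.04$. Under $\mathcal V^o$, the long-horizon slopes for $N=1,2,3$ are $1.09$, $1.33$ and $1.49$. The gap closes only at a rate of about $N^{-0.16}$. At an exit rate of $10\%$ we have $b\approx2.29$, and the slope grows like $N^{b-1}$, faster than the number of members.

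**Example 3.** *The critical size.* For $\Phi(u)=0.7u$, the maximum defining $\nu^*$ is attained at $u\approx0.477$, and $\nu^*\approx0.115$. Asymptotically, the fund needs one member for every $8.7$ periods of its horizon.

## 6 Conclusion

We have solved the mean-variance asset-liability problem for a closed pool with i.i.d. exit times. At a fixed horizon, the cost of finite size is determined to first order by the sums at risk. For the two families of long-horizon exit distributions considered, it is governed by the last members to leave, and this produces the transitions in Theorems 3 and 4. Nonnegative payments, voluntary exit and dependent exit times lie outside the model and remain to be studied.

## References

[1] D. Li and W. L. Ng, *Optimal dynamic portfolio selection: Multiperiod mean-variance formulation*, Math. Finance **10** (2000), 387–406.

[2] H. X. Yao, Y. Zeng, and S. M. Chen, *Multi-period mean-variance asset-liability management with uncontrolled cash flow and uncertain time-horizon*, Econ. Model. **30** (2013), 492–500.

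[3] L. Zhang and Z. Li, *Multi-period mean-variance portfolio selection with uncertain time horizon when returns are serially correlated*, Math. Probl. Eng. (2012), Article 216891.

[4] R. Keykhaei, *Mean-variance portfolio selection with an uncertain exit-time in a regime-switching market*, RAIRO Oper. Res. **53** (2019), 1171–1186.

[5] L. Yi, X. P. Wu, X. Li, and X. Y. Cui, *A mean-field formulation for optimal multi-period mean-variance portfolio selection with an uncertain exit time*, Oper. Res. Lett. **42** (2014), 489–494.

[6] X. Y. Cui, X. Li, X. P. Wu, and L. Yi, *A mean-field formulation for multi-period asset-liability mean-variance portfolio selection with an uncertain exit time*, J. Oper. Res. Soc. **69** (2018), 487–499.

[7] W. Liu, Y. Sun, and X. Chen, *Mean-field formulation for mean-variance asset-liability management with cash flow under an uncertain exit time*, Open Math. **20** (2022).

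[8] X. Liang, J. Xiong, and Y. Yang, *Equilibrium strategies for the N-agent mean-variance investment problem over a random horizon*, arXiv:2507.04611.

[9] D. W. Diamond and P. H. Dybvig, *Bank runs, deposit insurance, and liquidity*, J. Polit. Econ. **91** (1983), 401–419.

[10] E. J. Green and P. Lin, *Implementing efficient allocations in a model of financial intermediation*, J. Econom. Theory **109** (2003), 1–23.

[11] M. Z. Stamos, *Optimal consumption and portfolio choice for pooled annuity funds*, Insurance Math. Econom. **43** (2008), 56–68.

[12] M. A. Milevsky and T. S. Salisbury, *Optimal retirement income tontines*, Insurance Math. Econom. **64** (2015), 91–105.

[13] J. Armstrong and C. Buescu, *Collectivised pension investment with homogeneous Epstein–Zin preferences*, arXiv:1911.10047.

[14] J. Armstrong, C. Buescu, and J. Dalby, *Optimal post-retirement investment under longevity risk in collective funds*, arXiv:2409.15325.

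[15] J. Armstrong, *An ergodic theorem for multi-period mutual insurance*, arXiv:2608.14256.

[16] M. Schweizer, *Variance-optimal hedging in discrete time*, Math. Oper. Res. **20** (1995), 1–32.

[17] H. U. Gerber, *Life Insurance Mathematics*, 3rd ed., Springer, Berlin, 1997.

## Appendix

### A quadratic control problem

Let $H_t(k,l)\in L^2(\mathcal F_t)$, with $H_t(0,0)=0$. Consider minimizing $\mathbb E\sum_tJ_tx_t^2$ subject to the closing condition and
$$W_t=W_{t-1}+D_t'v_t-J_tx_t-H_t(K_{t-1},K_t). \tag{8}$$
Set $P_T=0$ and $P_t(0)=0$. For $k\ge1$, define
$$Y_t(k,l)=H_t(k,l)+P_t(l),\qquad \bar Y_t(k)=\sum_l\omega_t(k,l)Y_t(k,l),\qquad P_{t-1}(k)=\mathbb E[z_t\bar Y_t(k)\mid\mathcal F_{t-1}].$$
Let $e_t(k)$ be the residual of the linear regression of $\bar Y_t(k)$ on $(1,D_t)$, conditional on $\mathcal F_{t-1}$. Put
$$\Lambda_t(k)=\sum_l\pi_t(k,l)\frac{\mathbb E\big(Y_t(k,l)-\bar Y_t(k)\big)^2}{M_t(k,l)}+\frac{\mathbb E[e_t(k)^2]}{q_tR_{t-1}(k)},\qquad\Lambda_t(0)=0.$$

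**Lemma 1.** *The minimum equals*
$$\frac{(W_0-P_0(N))^2}{R_0(N)}+\sum_{t=1}^T\mathbb E[\Lambda_t(K_{t-1})].$$
*With $k=K_{t-1}$ and $l=K_t$, it is attained by*
$$v_t=\mathbb E^{-1}[D_tD_t']\,\mathbb E\big[D_t(\bar Y_t(k)-W_{t-1})\mid\mathcal G_{t-1}\big],\qquad x_t=\frac{W_{t-1}+D_t'v_t-Y_t(k,l)}{M_t(k,l)}.$$

*Proof.* We show by backward induction that the cost-to-go after date $t$, with $l\ge1$ members, is $(W_t-P_t(l))^2/R_t(l)$ plus terms that do not depend on the controls. At $t=T$ only $l=0$ occurs.

Put $V=W_{t-1}+D_t'v_t$ and $j=k-l$, and suppress arguments. For $l\ge1$,
$$\min_x\Big\{jx^2+\frac{(V-jx-Y)^2}{R_t(l)}\Big\}=\frac{(V-Y)^2}{M},$$
attained at $x=(V-Y)/M$. For $l=0$, the closing condition forces this same $x$ and gives the same value. The weights $\omega$ sum to one, so averaging over $l$ gives
$$\frac{(V-\bar Y)^2}{q_tR_{t-1}(k)}+\sum_l\pi\,\frac{(Y-\bar Y)^2}M .$$

Write the regression as $\bar Y=\alpha+D_t'\beta+e$. Since $z_t$ is affine in $D_t$, (1) shows that $\alpha=P_{t-1}(k)$. Hence
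$$\min_{v_t}\mathbb E[(V-\bar Y)^2\mid\mathcal G_{t-1}]=q_t\big(W_{t-1}-P_{t-1}(k)\big)^2+\mathbb E[e^2\mid\mathcal F_{t-1}],$$
with the stated minimizer. This completes the induction. The controls are square integrable by the conditional Cauchy–Schwarz inequality and the independence of $D_t$ from $\mathcal G_{t-1}$. □

Backward induction in the definition of $R_t$ also gives
$$M_t(k,l)\ge k,\qquad R_{t-1}(k)\ge k/q_t. \tag{9}$$

### The proof of Theorem 1

Let $G\in\mathcal A_N$ and $g_t=\mathbb E[G\mid\kappa=t]$. Multiply (2) by $\xi_t$, take expectations and sum over $t\le u$. By (1),
$$N\,\mathbb E[\xi_\kappa G;\kappa\le u]+\mathbb E[\xi_uW_u]=0. \tag{10}$$
For $u=T$ this reads $\mathbb E[\xi_\kappa G]=0$, so
$$\mathbb E[G]=-\mathbb E[(\xi_\kappa-1)(G-g_\kappa)]. \tag{11}$$
Since $\mathbb E(\xi_\kappa-1)^2=S_\infty$, Cauchy–Schwarz gives $S_N^c\le S_\infty$. Also $S_N^o\le S_N^c$, because $\mathcal V^c\le\mathcal V^o$. As $\mathcal V(U+G)\ge\mathcal V(G)/2-\mathcal V(U)$, the objective in (3) is bounded below.

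Apply Lemma 1 to $x_t-\gamma_t$, with $H_t(k,l)=(k-l)(\gamma_t+Q_t)-kc_t$. Induction gives $P_t(k)=A_t(k)+B_t(k)Q_t$, so the stated scheme solves the inner problem in (4). Its surplus is affine in $\gamma$. The outer objective is therefore a convex quadratic function on $\Gamma$. It is bounded below, so it attains its minimum.

The first-order condition at $X^0$ gives $\mathcal V(X^0+G)=\mathcal V(X^0)+\mathcal V(G)$ for all $G\in\mathcal A_N$. This yields the frontier.

At zero cost and with constant $\gamma$, we have $P_0(N)=N\gamma$ and $\Lambda_t=0$. Taking $\lambda=2$ in (4),
$$S_N^o=\max_\gamma\{2\gamma-1-N\gamma^2/R_0(N)\}=R_0(N)/N-1,$$
which is positive by (9).

For the infinite pool, the proof of Lemma 1 applies without the averaging step. The cost-to-go per remaining member has leading coefficient $1/\rho_t$. The payment step changes it to $1/\mu_t$, and the trading step to $q_t/\mu_t=1/\rho_{t-1}$. Identity (11) follows from (5) as before. Hence an optimal scheme exists and the slope is at most $S_\infty$. Finally,
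$$x_t=\rho_0-\xi_t,\qquad w_t=\rho_0-\rho_t\xi_t,\qquad v_t=\rho_{t-1}\xi_{t-1}\mathbb E^{-1}[D_tD_t']\mathbb E[D_t] \tag{12}$$
satisfies (5) at zero cost. Its mean and both of its risks equal $S_\infty$, so the slope is $S_\infty$. □

### The proof of Theorem 2

*Step 1: the loss is a squared distance.* Given a scheme for $N$ members, set
$$\bar x_t=\frac{\mathbb E[J_tx_t\mid\mathcal F_t]}{Np_t},\qquad \bar v_t=\frac{\mathbb E[v_t\mid\mathcal F_{t-1}]}{N(1-F_{t-1})},\qquad \bar w_t=\frac{\mathbb E[W_t\mid\mathcal F_t]}{N(1-F_t)}\quad(t<T).$$
Conditioning (2) on $\mathcal F_t$ shows that these satisfy (5).

Let $X^*=x^*_\kappa$, let $g^*\in\Gamma$ attain $\mathcal V(X^*)$, and put $\phi_t=2(x_t^*-g_t^*)-\lambda$. The first-order condition for the infinite pool gives
$$\mathbb E[\phi_\kappa(X-X^*)]=\sum_tp_t\,\mathbb E[\phi_t(\bar x_t-x_t^*)]=0.$$
Therefore $\mathcal V(X)-\lambda\mathbb E[X]=m_\infty+\mathcal V(X-X^*)$.

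*Step 2: reduction to Lemma 1.* For $g\in\Gamma$ and $t<T$, put $\bar g_t=\mathbb E[g_\kappa\mid\kappa>t]$. Let $\delta_t=g_t-\bar g_t$ for $1\le t<T$. The vector $\delta$ vanishes exactly when $g$ is constant, so $g\mapsto(\bar g_0,\delta)$ is a linear bijection of $\mathbb R^T$.

By (2), (5) and $\bar g_{t-1}=h_tg_t+(1-h_t)\bar g_t$, the variables
$$x_t-x_t^*-g_t,\qquad v_t-K_{t-1}v_t^*,\qquad W_t-K_t(w_t^*+\bar g_t)$$
satisfy (8) and the closing condition. The initial wealth is $-N\bar g_0$, and
$$H_t(k,l)=(k-l-h_tk)(\Delta_t+\delta_t)\quad(t<T),\qquad H_T=0.$$
This change of variables is invertible. The quantities $P_0(N)$ and $\Lambda_t$ depend on $g$ only through $\delta$, so $\bar g_0$ can be chosen to remove the first term in Lemma 1. Thus
$$N(m_N-m_\infty)=\min_\delta\Theta_N(\delta),\qquad \Theta_N(\delta)=\sum_{t<T}\mathbb E[\Lambda_t(K_{t-1})].$$
Here $\delta$ ranges over $\mathbb R^{T-1}$ for $\mathcal V^c$, and $\delta=0$ for $\mathcal V^o$.

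*Step 3: the limit.* Fix $\delta$. We claim that, as $k\to\infty$,
$$R_t(k)/k\to\rho_t,\qquad \|P_t(k)\|_2=o(\sqrt k).$$
This is clear for $t=T-1$. Assume it for some $t\ge1$, and let $L\sim\operatorname{Bin}(k,1-h_t)$ and $M=M_t(k,L)$.

By (9), $k/M\le1$, and $k/M\to1/\mu_t$ in probability. Hence $R_{t-1}(k)/k\to\mu_t/q_t=\rho_{t-1}$. It follows that the density $\omega_t/\pi_t=q_tR_{t-1}(k)/M$ is bounded and tends to one in $L^2$.

The variable $(k-L-h_tk)/\sqrt k$ has mean zero, variance $h_t(1-h_t)$ and bounded fourth moment. Its mean under $\omega_t$ therefore tends to zero. Also $\max_{l\le k}\|P_t(l)\|_2=o(\sqrt k)$. So $\bar Y_t(k)$ has norm $o(\sqrt k)$, and hence so do $P_{t-1}(k)$ and $e_t(k)$. This proves the claim. With (9), it also gives
$$\Lambda_t(k)=\mathbb E\Big[\frac{(k-L-h_tk)^2}M\Big]\,\mathbb E(\Delta_t+\delta_t)^2+o(1)\ \longrightarrow\ \frac{h_t(1-h_t)}{\mu_t}\,\mathbb E(\Delta_t+\delta_t)^2 .$$

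Since $K_{t-1}\to\infty$ in probability, $\Theta_N(\delta)$ converges to the sum of these limits. Each $\Theta_N$ is a polynomial of degree at most two, so its coefficients converge. The limit is strictly convex, so the minima converge as well. This proves both formulas.

For (7), take zero cost and $\lambda=2$. Then (12) is optimal and $\Delta_t=(\rho_t-1)\xi_t$. □

### Two estimates involving the last members

In the remaining proofs, for $G\in\mathcal A_N$ we write
$$g_t=\mathbb E[G\mid\kappa=t],\qquad \varepsilon_t=\operatorname{Var}(G\mid\kappa=t),\qquad \varepsilon=\sum_tp_t\varepsilon_t.$$

**Lemma 2.** *Let $G\in\mathcal A_N$, let $a_r\in L^2(\mathcal F_r)$ for each $r$, and let $2\le t<T$. Then*
$$\sum_{r=t}^{t+1}\mathbb E[(G-a_r)^2\mid\kappa=r]\ \ge\ \frac{q_{t+1}}2F_{t-1}^{N-1}\ \mathbb E\big(\mathbb E[z_{t+1}a_{t+1}\mid\mathcal F_t]-a_t\big)^2 .$$
*In particular, $\varepsilon_t+\varepsilon_{t+1}\ge\frac12q_{t+1}F_{t-1}^{N-1}(g_{t+1}-g_t)^2$.*

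*Proof.* The event $E=\{\kappa_2,\dots,\kappa_N<t\}$ has probability $F_{t-1}^{N-1}$. On $E\cap\{\kappa\ge t\}$, member 1 is alone, and $K_0,\dots,K_{t-1}$ are determined by $\kappa_2,\dots,\kappa_N$. Hence there are $V$ and $v$, measurable for $\mathcal F_t\vee\sigma(\kappa_2,\dots,\kappa_N)$, such that
$$G=V\ \text{ on }E\cap\{\kappa=t\},\qquad G=V+D_{t+1}'v\ \text{ on }E\cap\{\kappa=t+1\}.$$
Since $\kappa$ is independent of the market and of the other exit times, the left side in the lemma is at least
$$\mathbb E\big[(V-a_t)^2+(V+D_{t+1}'v-a_{t+1})^2;E\big]\ge\tfrac12\,\mathbb E\big[(a_{t+1}-a_t-D_{t+1}'v)^2;E\big].$$
Now apply the conditional Cauchy–Schwarz inequality with $z_{t+1}$ and use (1). □

**Lemma 3.** *Let $\tau=\max_i\kappa_i$, $\eta=\max_{1\le u\le T}\Pi_uF_u^N$, $p_*=\min_tp_t$ and $q_*=\min_tq_t$. Then*
$$\frac1{R_0(N)}\le\mathbb E\Big[\frac{\Pi_\tau}{J_\tau}\Big]\le T\eta,\qquad S_N^c\le\frac{2N+4T^2}{p_*q_*\eta}.$$

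*Proof.* With $H=0$ and $W_0=1$, the minimum in Lemma 1 is $1/R_0(N)$. Consider the scheme that pays nothing before $\tau$ and holds $v_t=-W_{t-1}\mathbb E^{-1}[D_tD_t']\mathbb E[D_t]$. The last leavers share $\Pi_\tau\xi_\tau$, at cost $\mathbb E[\Pi_\tau/J_\tau]$. This is at most $\sum_u\Pi_uF_u^N\le T\eta$.

For the last bound, let $G\in\mathcal A_N$ and condition on all exit times. On $\{\tau\le u\}$, the total payment $\sum_ix_{\kappa_i}$ equals $\sum_{t\le u}D_t'v_t$, which is orthogonal to $\xi_u$. On that event, therefore,
$$\sum_ig_{\kappa_i}=-\mathbb E\Big[\xi_u\sum_i(x_{\kappa_i}-g_{\kappa_i})\ \Big|\ \kappa_1,\dots,\kappa_N\Big].$$
The exit times are still i.i.d. given $\tau\le u$. Together with Cauchy–Schwarz, this gives
$$NF_u^N\,\mathbb E[g_\kappa^2\mid\kappa\le u]\le\mathbb E\Big[\Big(\sum_ig_{\kappa_i}\Big)^2;\tau\le u\Big]\le\frac{N^2\varepsilon}{\Pi_u}.$$

Let $u_0$ attain $\eta$, and take $u=\min(u_0+1,T)$. Then $\Pi_uF_u^N\ge q_*\eta$, so $g_t^2\le N\varepsilon/(p_*q_*\eta)$ for $t\le u$. For $u\le t<T$ we have $F_{t-1}^{N-1}\ge\eta$, and Lemma 2 gives $(g_{t+1}-g_t)^2\le2\varepsilon/(p_*q_*\eta)$. Hence
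$$(\mathbb EG)^2\le\max_tg_t^2\le\frac{(\sqrt N+\sqrt2\,T)^2\,\varepsilon}{p_*q_*\eta}\le\frac{(2N+4T^2)\,\varepsilon}{p_*q_*\eta}.\qquad\square$$

### The proof of Theorem 3

By (6), it suffices to bound $\lim_TS_N^o$ from below and $\limsup_TS_N^c$ from above.

*Lower bounds.* For $f(0)=0$ and $f(k)\ge k$, define $\mathcal Tf(0)=0$ and
$$\mathcal Tf(k)=\Big(q\,\mathbb E\frac1{k-L+f(L)}\Big)^{-1},\qquad L\sim\operatorname{Bin}(k,s).$$
The operator $\mathcal T$ is monotone, and $R_0$ is its $T$th iterate applied to the identity. So $R_0$ increases with $T$ to a limit $R$ satisfying
$$\frac{1-qs^k}{R(k)}=q\sum_{l<k}\frac{\Pr\{L=l\}}{k-l+R(l)}.$$
The term $l=0$ shows that $R(k)$ is finite. If $f\le\mathcal Tf$, then $f$ satisfies this relation with $\ge$ in place of equality. Induction on $k$ then gives $f\le R$.

For a bounded random variable $Y\ge k$ with mean $m$,
$$\mathbb E[1/Y]=\frac1m+\frac{\mathbb E[(Y-m)^2/Y]}{m^2},\qquad\text{so}\qquad\frac1{\mathbb E[1/Y]}\ge m-\frac{\operatorname{Var}(Y)}k.$$
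Take $f(x)=x+a(x)$, where $a$ is convex, nondecreasing and differentiable, with $a(0)=0$. Then $Y=k+a(L)$ has mean at least $k+a(sk)$ and variance at most $a'(k)^2k/4$. Consequently, if
$$\int_0^k\big[q\,a'(x)-s\,a'(sx)\big]\,dx+\frac{a'(k)^2}4\le(1-q)k\quad\text{for all }k\ge1, \tag{13}$$
then $f\le\mathcal Tf$ and $\lim_TS_N^o\ge a(N)/N$.

If $b<1$, put $\sigma=(1-q)/(q-s)$ and $a'(x)=\sigma\big(1-(x/k_0)^{b-1}\big)_+$. The left side of (13) vanishes for $k\le k_0$. For $x>k_0$, the identity $s^b=q$ shows that the integrand is at most $\sigma(q-s)=1-q$. So (13) holds with $k_0=\sigma^2/(4(1-q))$, and
$$\lim_TS_N^o\ge\sigma\big(1-b^{-1}(N/k_0)^{b-1}\big).$$

If $b=1$, take $a'(x)=\alpha\log_+(x/k_0)$ with $0<\alpha<(1-s)/(s\log(1/s))$. The integrand is at most $\alpha s\log(1/s)<1-q$, and $a'(k)^2\le\alpha^2k/k_0$. So (13) holds for large $k_0$. Since $a(N)/N\sim\alpha\log N$ and $\alpha$ is arbitrary in its range, the lower bound follows.

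If $b>1$, represent the untruncated geometric exit times as $\lceil\log U_i/\log s\rceil$, with $U_i$ independent and uniform on $(0,1)$. Then $q^\tau\le(\min_iU_i)^b$. Letting $T\to\infty$ in Lemma 3 gives
$$1/R(N)\le\mathbb E(\min_iU_i)^b=O(N^{-b}),$$
which is the required bound.

*Upper bounds.* Let $N\ge2$, $u=\lceil\log N/\log(1/s)\rceil$ and $T>u+2$. Then
$$s/N<s^u\le1/N,\qquad q^{-u}\asymp N^b,\qquad F_u^{N-1}\ge e^{-1}.$$
Below, $C$ denotes constants depending only on $q$ and $s$. Let $G\in\mathcal A_N$.

Suppose $b<1$, and put $a_t=g_t+1-\xi_t$. By (11),
$$S_\infty-(2\,\mathbb EG-\varepsilon)=\mathbb E(G-a_\kappa)^2 .$$
Moreover,
$$\mathbb E[z_{t+1}a_{t+1}\mid\mathcal F_t]-a_t=g_{t+1}-g_t-(q^{-1}-1)\xi_t,$$
which has variance $(q^{-1}-1)^2(q^{-t}-1)$. Lemma 2 at $t=u+1$ now gives
$$S_\infty-S_N^c\ge\frac{q\,p_{u+2}}{2e}(q^{-1}-1)^2(q^{-u-1}-1)\ge\frac{N^{b-1}}C .$$
Since $S_\infty$ increases to $\sigma$ with $T$, this case is complete.

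Suppose $b\ge1$. Using $\mathbb E[\xi_uK_u]=Ns^u$, rewrite (10) as
$$\mathbb EG=-\mathbb E[(\xi_\kappa-1)(G-g_\kappa);\kappa\le u]+\sum_{t=u+1}^{T-1}s^t(g_{t+1}-g_t)-\frac1N\mathbb E[\xi_u(W_u-K_ug_{u+1})]. \tag{14}$$
We bound the three terms in absolute value. The first is at most $\big(\varepsilon\sum_{t\le u}p_tq^{-t}\big)^{1/2}$.

For the second, note that $p_t,p_{t+1}\ge(1-s)s^t$. Lemma 2 then gives $\sum_{t>u}s^t(g_{t+1}-g_t)^2\le C\varepsilon$. By Cauchy–Schwarz, the second term is at most $C\sqrt\varepsilon$.

For the third, condition on $\mathcal G_u$ with $K_u=k\ge1$. With probability $(1-s)^k$, everyone leaves at $u+1$. In that case
$$J_{u+1}(x_{u+1}-g_{u+1})^2=(W_u+D_{u+1}'v_{u+1}-kg_{u+1})^2/k,$$
whose conditional mean is at least $q(W_u-kg_{u+1})^2/k$. Therefore
$$\mathbb E\Big[\frac{(1-s)^{K_u}}{K_u}(W_u-K_ug_{u+1})^2;K_u\ge1\Big]\le\frac{N\varepsilon}q .$$
On $\{K_u=0\}$, the variable $W_u-K_ug_{u+1}$ vanishes. The count $K_u$ is independent of $\xi_u$ and is binomial with mean at most one, so $\mathbb E[\xi_u^2K_u(1-s)^{-K_u}]\le Cq^{-u}$. By Cauchy–Schwarz, the third term is at most $C(\varepsilon N^{b-1})^{1/2}$.

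Combining these bounds in (14),
$$\sqrt{S_N^c}\le\Big(\sum_{t\le u}p_tq^{-t}\Big)^{1/2}+CN^{(b-1)/2}.$$
The sum equals $u(1-s)/s$ if $b=1$, and is $O(N^{b-1})$ if $b>1$. □

### The proof of Theorem 4

For $t<T$, the numbers $Tp_t$ lie between positive constants, and $p_T\to1-\Phi(1)$. Hence $S_\infty\sim(1-\Phi(1))e^{\theta T}$ and $1/p_*=O(T)$.

*Part 1.* The definition of $\nu^*$ gives $e^{\theta(T-t)}F_t^{\nu^*T}\le1$ for $t<T$. By (6) and Lemma 3,
$$\frac{e^{\theta T}}{1+S_N^o}\le\mathbb E\Big[\frac N{J_T};J_T\ge1\Big]+N\sum_{t<T}e^{\theta(T-t)}F_t^N\le\mathbb E\Big[\frac N{J_T};J_T\ge1\Big]+NT\,\Phi(1)^{N-\nu^*T}.$$
The last term tends to zero by the choice of $C_0$. Since $J_T\sim\operatorname{Bin}(N,p_T)$ and $\Pr\{J_T<Np_T/2\}$ is exponentially small in $N$, the expectation tends to $1/(1-\Phi(1))$. Thus $\liminf S_N^o/S_\infty\ge1$, and (6) completes this part.

*Part 2.* Let $u^*\in(0,1)$ attain $\nu^*$, and put $t=\lceil u^*T\rceil$, which is less than $T$ for large $T$. Then $e^{\theta(T-t)}F_t^{\nu^*T}\ge e^{-\theta}$. As $N<\nu^*T$, it follows that
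$$e^{\theta T}\eta\ge e^{-\theta}\,\Phi(1)^{N-\nu^*T}.$$
Lemma 3 now gives $S_N^c/S_\infty=O\big(T^3\Phi(1)^{\nu^*T-N}\big)=O(1/T)$.

*Part 3.* Let $I=\max_{0<u\le1}\{\theta(1-u)+\nu\log\Phi(u)\}$. We have $I>0$ because $\nu<\nu^*$, and $I\le\theta+\nu\log\Phi(1)<\theta$. The function being maximized is continuous and tends to $-\infty$ as $u\to0$. Hence $T^{-1}\log\eta\to I-\theta<0$. By (6) and Lemma 3,
$$\frac1{NT\eta}-1\le S_N^o\le S_N^c=O(T^3/\eta).$$
So $T^{-1}\log S_N\to\theta-I$ under both risk measures, while $T^{-1}\log S_\infty\to\theta$. □
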